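\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Control sets of linear control systems on $\R^2$.\\ A short proof of the real case.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the description, due to Ayala, Da Silva and Rojas, of the control sets of a planar linear system with real eigenvalues. The system has one input, ranging over a compact interval, and satisfies the rank condition. In the main case, where the determinant is positive, the interior of the control set consists of the chord vectors of a strictly convex arc. Its parametrization and its invariance both follow from this observation. The other cases reduce to a scalar equation. The proof also lists all control sets with empty interior.
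\end{abstract}

\section{Introduction}

A system with bounded inputs can seldom be steered between two arbitrary states. One therefore looks for its control sets, the maximal regions in which approximate steering is possible. For a linear system on $\R^n$ that satisfies the Kalman rank condition and has zero in the interior of its control range, exactly one control set has interior points \cite[Example 3.2.16]{CK}. It splits along the unstable, central and stable subspaces, and its factors can be expressed through reachable and controllable sets (see \cite[Corollary 2.17]{CSV} and \cite[Theorem 3]{CS}).

For a single input in the plane one can be explicit, and zero need not belong to the control range. Ayala, Da Silva and Mamani \cite{ADM} treated matrices $A$ with nonreal eigenvalues, and Ayala, Da Silva and Rojas \cite{ADR} those with real eigenvalues. The main case of \cite{ADR} is $\det A>0$. There, under the rank condition, two switching times define a diffeomorphism $f$ from a quadrant onto the interior of the control set \cite[Theorem 3.8]{ADR}. The proof computes the Jacobian of $f$ and gets injectivity from a lemma, based on the critical points of two auxiliary functions, that separates two trajectories by a line. It then proves invariance by studying how trajectories cross the boundary.

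The closest alternative is the theory of extremal controls \cite{LM}. Boundary points of a reachable set maximize linear functionals, so they are attained by bang-bang controls, whose switches can be counted. Hu, Lin and Qiu \cite{HLQ} describe null controllable regions in this way. Nguyen, Cort\'es and Kramer \cite{NCK} do so for planar reachable sets in finite time, when the eigenvalues are real and distinct. To recover the theorem by this route, one also needs the general result on control sets and an argument that $f$ parametrizes the interior. Parametrizations by switching times are studied for nonlinear systems in \cite{CPSA}, by means of a topological index.

Our aim is to derive the theorem from a single sign. In suitable coordinates, the trajectory joining the two extreme equilibria is the graph of a function $g$ with $g''<0$, and $f(s,t)$ is a chord vector of this graph. The monotonicity of $g'$ gives at once the Jacobian, the injectivity and the image of $f$. The image is visibly convex and centrally symmetric. In the stable case it is invariant under one extreme control by the definition of $f$, under the other by symmetry, and under all the rest by convexity. No separation lemma, extremal control or general theorem on control sets is needed. We use only calculus and linear algebra.

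We also reprove the results of \cite{ADR} for $\det A\le 0$, without the constructions with parabolas and level curves used there. So all four theorems of \cite{ADR} and its corollary are covered. One statement needs care. For $\det A<0$, the uniqueness in \cite[Theorem 3.6]{ADR} holds among control sets with nonempty interior, since there are also two one-point control sets.

Three devices are taken from \cite{ADR}: waiting at suitable values of one coordinate, excluding control sets by a monotone coordinate, and measuring the distance to an invariant set in a contracting norm. The convexity and symmetry of reachable sets are classical, and it is folklore that a chord of a strictly convex graph is determined by its vector. Our contribution is the proof assembled from these facts.

Section 2 contains the definitions and two elementary lemmas. Section 3 treats the cases $\det A=0$, $\det A<0$ and $\det A>0$ in turn. The last one depends only on Lemma \ref{monotone} and can be read first.

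\section{Planar linear control systems and their control sets}

Let $A$ be a real $2\times2$ matrix, $\zeta\in\R^2$, and $\Omega=[u^-,u^+]$ with $u^-<u^+$. We study the system
\begin{equation}
\dot v=Av+u\zeta,\qquad u\in\Omega. \tag{$\Sigma$}
\end{equation}
Controls ${\bf u}$ are piecewise constant with values in $\Omega$. We write $\varphi(t,v,{\bf u})$ for the solution starting at $v$, and $\OC^+(v)$ for the set of points reached from $v$ at times $t\geq0$. Trajectories are always run forward in time, and a set $F$ is \emph{invariant} if $\OC^+(v)\subset F$ for all $v\in F$. The \emph{Lie algebra rank condition} (LARC) says that $\zeta$ and $A\zeta$ are linearly independent. If $\det A\neq0$, the constant control $u$ has the equilibrium $v(u):=-uA^{-1}\zeta$.

\begin{definition}
A nonempty set $D\subset\R^2$ is \emph{admissible} if, for each $v\in D$,
\begin{enumerate}
\item some trajectory starting at $v$ stays in $D$ for all $t\geq0$;
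\item $D\subset\overline{\OC^+(v)}$.
\end{enumerate}
A \emph{control set} is a maximal admissible set.
\end{definition}

In each case we will exhibit pairwise disjoint admissible sets and show that every admissible set lies in one of them. They are then exactly the control sets. The following lemma locates admissible sets.

\begin{lemma}\label{monotone}
Let $K$ be a closed invariant set or the complement of one, and let $D$ be an admissible set that meets $K$. Then $D\subset K$. If a continuous function $V:\R^2\to\R$ is nonincreasing along all trajectories contained in $K$, or nondecreasing along all of them, then $V$ is constant on $D$.
\end{lemma}

\begin{proof}
Let $F$ be the closed invariant set in question. If $v\in D\cap F$, then $D\subset\overline{\OC^+(v)}\subset F$. So $D$ lies in $F$ or in its complement.

Take $v,w\in D$ and trajectories from $v$ whose endpoints tend to $w$. If $K=F$, they lie in $K$. If $K=\R^2\setminus F$, all but finitely many end in the open set $K$, and these have never entered $F$. For nonincreasing $V$ we get $V(w)\leq V(v)$, and exchanging $v$ and $w$ gives equality. For nondecreasing $V$, use $-V$.
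\end{proof}

By condition 1, every point of $D$ then starts a trajectory along which $V$ is constant. For $\det A\le0$ we also need some facts on scalar equations.

\begin{lemma}\label{scalar}
Suppose that a linear coordinate $x$ satisfies $\dot x=\mu x+u$ along the solutions of $\Sigma$, and put $I_\mu:=\{x\in\R;\ -\mu x\in\inner\Omega\}$.
\begin{itemize}
\item[(a)] One can steer $x$ from any point of $I_\mu$ to any other, and hold it at any point of $\overline{I_\mu}$.
\item[(b)] If $\mu<0$, the strip $\{x\in\overline{I_\mu}\}$ is invariant and contains every admissible set.
\item[(c)] If $\mu>0$, the half-planes $H^-:=\{-\mu x\leq u^-\}$ and $H^+:=\{-\mu x\geq u^+\}$ are invariant.
\end{itemize}
\end{lemma}

\begin{proof}
On the interval $I_\mu$ we have $\dot x>0$ for $u=u^+$ and $\dot x<0$ for $u=u^-$, while $u=-\mu x$ gives $\dot x=0$. This proves (a). For $\mu\ne0$, a constant control has the rest point $-u/\mu\in\overline{I_\mu}$. If $\mu>0$, every other point moves away from it, which gives (c). If $\mu<0$, every other point moves toward it. Then the distance from $x$ to $\overline{I_\mu}$ never increases, and it strictly decreases while positive. Now (b) follows from Lemma \ref{monotone} with $K=\R^2$.
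\end{proof}

\section{The control sets of $\Sigma$.}

From now on the eigenvalues of $A$ are real. We distinguish cases by the sign of the determinant.

\subsection{The case $\det A=0$.}

Put $\mu=\tr A$. Under the LARC, $\{\zeta,A\zeta-\mu\zeta\}$ is a basis, and its second vector spans $\ker A$ by the Cayley--Hamilton theorem. In this basis $\Sigma$ reads
$$\dot x=\mu x+u,\qquad \dot y=x,$$
whether or not $\mu=0$.

\begin{theorem}\label{singular}
Assume the LARC and $\det A=0$.
\begin{itemize}
\item[(a)] If $0\in\inner\Omega$, there is exactly one control set. It is $\R^2$ if $\mu=0$, the closed strip $(-\frac1\mu\Omega)\times\R$ if $\mu<0$, and the open strip $(-\frac1\mu\inner\Omega)\times\R$ if $\mu>0$.
\item[(b)] If $0\in\partial\Omega$, the control sets are the singletons $\{v\}$ with $v\in\ker A$.
\item[(c)] If $0\notin\Omega$, there is no control set.
\end{itemize}
\end{theorem}

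\begin{proof}
(a) Choose $c>0$ with $\pm c\in I_\mu$, and let $(x_0,y_0)$ and $(x_1,y_1)$ lie in $S:=I_\mu\times\R$. Starting at the first point, steer $x$ to $c$, then to $-c$, then to $x_1$. Holding $x$ at $\pm c$ for times $t_\pm\geq0$ on the way adds $c(t_+-t_-)$ to the final value of $y$, which can thus be made equal to $y_1$. Holding $x$ forever gives condition 1. Hence $S$ is admissible.

If $\mu=0$, then $S=\R^2$. If $\mu<0$, the control $0$ takes every point into $S$, so $\overline S$ is admissible too. It contains every admissible set by Lemma \ref{scalar}(b). If $\mu>0$, then $\dot y=x$ has a fixed nonzero sign on each of $H^\pm$. By Lemma \ref{monotone} no admissible set meets them, so every admissible set lies in $S$.

(b), (c) Replacing $(\zeta,u)$ by $(-\zeta,-u)$ if necessary, assume $\Omega\subset[0,+\infty)$. Then $\rme^{-\mu t}x$ is nondecreasing, so $\{x\geq0\}$ is invariant. The coordinate $y$ is nondecreasing in this half-plane and decreasing in its complement. By Lemma \ref{monotone}, it is constant on any admissible set $D$. Along a trajectory in $D$ we get $x=\dot y=0$, and then $u=0$. Thus $0\in\Omega$ and $D$ is a single point of $\ker A$. Conversely, if $0\in\Omega$, each such point is an equilibrium and so forms an admissible set.
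\end{proof}

\subsection{The case $\det A\neq0$.}

Here the position of zero relative to $\Omega$ plays no role.

\subsubsection{The case $\det A<0$.}

Let $\lambda<0<\mu$ be the eigenvalues. Under the LARC, $\zeta$ has a nonzero component in each eigenspace. Taking these components as a basis, we obtain
$$\dot x=\mu x+u,\qquad\dot y=\lambda y+u.$$

\begin{theorem}\label{saddle}
Assume the LARC and $\det A<0$. The only control set with nonempty interior is
$$\CC=I_\mu\times\overline{I_\lambda}=\Big(-\frac1\mu\inner\Omega\Big)\times\Big(-\frac1\lambda\Omega\Big).$$
The other control sets are $\{v(u^-)\}$ and $\{v(u^+)\}$.
\end{theorem}

\begin{proof}
Since $y$ cannot leave $\overline{I_\lambda}$, holding $x$ gives condition 1 for $\CC$. Let $(x_0,y_0),(x_1,y_1)\in\CC$ and $T>0$. Put
$$u=-\lambda y_1\in\Omega,\qquad x_T=\rme^{-\mu T}x_1+(1-\rme^{-\mu T})(-u/\mu)\in I_\mu.$$
Steer $(x_0,y_0)$ to some point $(x_T,y_T)$, and then apply $u$ for time $T$. The endpoint is $(x_1,\ y_1+\rme^{\lambda T}(y_T-y_1))$. As $y_T$ lies in the bounded interval $\overline{I_\lambda}$, this tends to $(x_1,y_1)$ when $T\to+\infty$. So $\CC$ is admissible, and so are the two equilibria, which lie outside $\CC$.

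By Lemma \ref{scalar}, an admissible set $D\not\subset\CC$ meets one of the closed invariant sets $K^\pm=H^\pm\cap\{-\lambda y\in\Omega\}$. For every control,
$$\frac{d}{dt}(x-y)=(-\lambda y)-(-\mu x).$$
This is nonnegative on $K^-$ and nonpositive on $K^+$, and on $K^\pm$ it vanishes only at $v(u^\pm)$. Lemma \ref{monotone} gives $D=\{v(u^-)\}$ or $D=\{v(u^+)\}$.
\end{proof}

\begin{remark}
The formulas of \cite{ADR} use an arbitrary eigenbasis, in which $\zeta=(\zeta_1,\zeta_2)$. The first coordinate in that basis is $\zeta_1x$, and for $\det A<0$ the second is $\zeta_2y$. With this change, Theorem \ref{singular} gives Theorems 3.1 and 3.3 of \cite{ADR} (the subcases $\tr A=0$ and $\tr A\neq0$), and Theorem \ref{saddle} gives its Theorem 3.6.
\end{remark}

\subsubsection{The case $\det A>0$.}

Assume the LARC. Let $\epsilon=1$ if $\tr A<0$ and $\epsilon=-1$ if $\tr A>0$. Then $B:=\epsilon A$ has eigenvalues $\lambda,\mu<0$, possibly equal. The map of \cite{ADR} is
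\begin{equation}\label{deff}
f:(0,+\infty)^2\to\R^2,\qquad f(s,t)=\varphi\big(\epsilon s,\varphi(\epsilon t,v(u^-),u^+),u^-\big).
\end{equation}
Put $\xi=v(u^+)-v(u^-)$, move the origin to $v(u^-)$, and replace $u$ by $(u-u^-)/(u^+-u^-)$. If $\epsilon=1$, then $\Sigma$ becomes the stable system
\begin{equation}
\dot v=B(v-u\xi),\qquad u\in[0,1]. \tag{$\Sigma_0$}
\end{equation}
If $\epsilon=-1$, it becomes $\Sigma_0$ with time reversed. In both cases the symmetry $(v,u)\mapsto(\xi-v,1-u)$ maps trajectories to trajectories. For constant controls, the solutions of $\Sigma_0$ are
\begin{equation}\label{flow}
\psi(t,v,u)=\rme^{tB}v+u(\xi-\rme^{tB}\xi).
\end{equation}
Hence $f(s,t)=\psi(s,\psi(t,0,1),0)$ is a chord vector of a fixed curve:
\begin{equation}\label{chord}
f(s,t)=\gamma(s)-\gamma(s+t),\qquad\text{where }\ \gamma(s):=\rme^{sB}\xi.
\end{equation}

Since $\xi$ is a nonzero multiple of $A^{-1}\zeta$, the LARC shows that $\{\xi,B\xi-\mu\xi\}$ is a basis. In it $\xi=(1,0)$ and, by the Cayley--Hamilton theorem, $B=\left(\begin{smallmatrix}\mu&0\\1&\lambda\end{smallmatrix}\right)$. Therefore $\gamma(s)=(\rme^{\mu s},g(\rme^{\mu s}))$, where
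$$g(x)=\frac{x^{\lambda/\mu}-x}{\lambda-\mu}\quad\text{if }\lambda\neq\mu,\qquad\quad g(x)=\frac{x\ln x}{\mu}\quad\text{if }\lambda=\mu.$$
In either case $g$ extends continuously to $0$, and
$$g(0)=g(1)=0,\qquad g''(x)=\frac{\lambda}{\mu^2}\,x^{\lambda/\mu-2}<0\quad\text{for }x>0.$$
So the lens
$$L:=\{(x,y);\ 0<x<1,\ -g(1-x)<y<g(x)\}$$
is nonempty, open, bounded, convex, and symmetric under $v\mapsto\xi-v$ (Figure \ref{lens}).

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=7]
\draw[thick,domain=0:1,samples=50] plot (\x,{\x*(1-\x)});
\draw[thick,domain=0:1,samples=50] plot (\x,{\x*(\x-1)});
\draw[->] (0.15,0.1275) node[above left] {$\gamma(s+t)$} -- (0.65,0.2275) node[above right] {$\gamma(s)$};
\draw[->] (0,0) node[left] {$0$} -- (0.5,0.1) node[right] {$f(s,t)$};
\node[right] at (1,0) {$\xi$};
\node at (0.5,-0.12) {$L$};
\end{tikzpicture}
\caption{The lens is the set of chord vectors of its upper arc.}\label{lens}
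\end{figure}

\begin{lemma}\label{diffeo}
The map $f$ is a diffeomorphism onto $L$.
\end{lemma}

\begin{proof}
The substitution $a=\rme^{\mu(s+t)}$, $x=\rme^{\mu s}-a$ is a diffeomorphism from the quadrant onto the triangle $0<x<1$, $0<a<1-x$. By (\ref{chord}) it turns $f$ into
$$(x,a)\mapsto\big(x,\ g(a+x)-g(a)\big).$$
The derivative of the second component in $a$, which is also the Jacobian, is $g'(a+x)-g'(a)<0$. As $a$ runs from $0$ to $1-x$, that component decreases from $g(x)$ to $-g(1-x)$. So the map is a smooth bijection onto $L$ with nonzero Jacobian.
\end{proof}

The next lemma contains all the dynamics needed for the theorem.

\begin{lemma}\label{dynamics}
The stable system $\Sigma_0$ has the following properties.
\begin{itemize}
\item[(a)] $L$ and $\overline L$ are invariant.
\item[(b)] Every $w\in L$ can be reached from every $v\in\R^2$.
\item[(c)] There is a continuous function $V\geq0$, with zero set $\overline L$, that never increases along trajectories and strictly decreases while positive.
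\end{itemize}
\end{lemma}

\begin{proof}
(a) The control $0$ preserves $L$, because $\rme^{rB}f(s,t)=f(s+r,t)$ for $r\geq0$. By symmetry, so does the control $1$. By (\ref{flow}),
$$\psi(r,v,u)=(1-u)\,\psi(r,v,0)+u\,\psi(r,v,1).$$
As $L$ is convex, it is preserved by every constant control, and hence by every control. The claim for $\overline L$ follows by continuity.

(b) As $T\to+\infty$, the point $w-\rme^{TB}v$ tends to $w$. So for large $T$ it equals $f(s,t)$ with $(s,t)$ close to $f^{-1}(w)$, and in particular with $s+t<T$. Apply the controls $0,1,0$ for the times $T-s-t$, $t$, $s$. They take the origin to $f(s,t)$, so by linearity they take $v$ to $\rme^{TB}v+f(s,t)=w$.

(c) The norm $\|v\|=\int_0^\infty|\rme^{rB}v|\,dr$ satisfies $\|\rme^{tB}v\|<\|v\|$ for $t>0$ and $v\neq0$. Let $V$ be the distance to $\overline L$ in this norm. By (a), $V$ stays zero along trajectories starting in $\overline L$. If $v\notin\overline L$ and $w$ is a nearest point of $\overline L$, then (a) gives, for $t>0$,
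\[
V(\psi(t,v,{\bf u}))\leq\|\psi(t,v,{\bf u})-\psi(t,w,{\bf u})\|=\|\rme^{tB}(v-w)\|<V(v).\qedhere
\]
\end{proof}

We can now prove the main theorem, which is \cite[Theorem 3.8]{ADR}.

\begin{theorem}\label{main}
Assume the LARC, and that $A$ has real eigenvalues and $\det A>0$. Then $\Sigma$ has exactly one control set $\CC$ with nonempty interior, and the map $f$ in (\ref{deff}) is a diffeomorphism onto $\inner\CC=L$. If $\tr A<0$, then $\CC=\overline L$ is closed and is the only control set. If $\tr A>0$, then $\CC=L$ is open.
\end{theorem}

\begin{proof}
Along the trajectories of $\Sigma$, the function $\epsilon V$ is nonincreasing, and $V$ cannot keep a constant positive value on a time interval. By Lemma \ref{monotone} with $K=\R^2$, every admissible set lies in $\overline L$.

If $\tr A<0$, then $\overline L$ is itself admissible by Lemma \ref{dynamics}(a) and (b), so it is the only control set. Its interior is $L$, because $L$ is open and convex.

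Let $\tr A>0$. By Lemma \ref{dynamics}(a) and (b), any two points of $L$ lie on a periodic trajectory of $\Sigma_0$ contained in $L$. Run backward, this is a periodic trajectory of $\Sigma$. Hence $L$ is admissible. Since $L$ is invariant for $\Sigma_0$, the closed set $\R^2\setminus L$ is invariant for $\Sigma$. By Lemma \ref{monotone}, every admissible set lies in $L$ or in $\partial L$. Thus $L$ is a control set, and any other one has empty interior.

The assertion on $f$ is Lemma \ref{diffeo}.
\end{proof}

It remains to list the control sets on the boundary, which recovers the corollary in \cite{ADR}.

\begin{corollary}
Under the hypotheses of Theorem \ref{main}, if $\tr A>0$, the control sets other than $\CC$ are exactly $\{v(u^-)\}$ and $\{v(u^+)\}$. Both lie in $\partial\CC$.
\end{corollary}

\begin{proof}
These two equilibria are the corners $0$ and $\xi$ of $L$, and each forms an admissible set. For $\Sigma$ we have $\dot x=|\mu|(x-u)$, so the half-planes $\{x\leq0\}$ and $\{x\geq1\}$ are invariant. Each meets $\overline L$ only at a corner. By Lemma \ref{monotone}, an admissible set containing a corner contains nothing else.

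Suppose that an admissible set $D\subset\partial L$ contains no corner. Then some trajectory stays forever in one of the two open arcs of $\partial L$, and by symmetry we may take it to be $\gamma((0,+\infty))$. Its velocity at $\gamma(s)$ is $-\gamma'(s)+u\gamma'(0)$. The vectors $\gamma'(s)$ and $\gamma'(0)$ have different slopes, since $g'$ is injective. So the velocity is tangent to the arc only for $u=0$. But then the trajectory is $t\mapsto\gamma(s_0-t)$ for some $s_0>0$, and it reaches $\xi$ at time $s_0$, a contradiction.
\end{proof}

\begin{remark}
For $\det A>0$ the proof gives slightly more than the statement in \cite{ADR}. Membership in $\CC$ is decided by explicit inequalities in $g$. Moreover, by the proof of Lemma \ref{dynamics}(b), for either sign of the trace any point of $\inner\CC$ can be steered exactly to any other by the controls $u^-,u^+,u^-$, that is, with two switches.
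\end{remark}

\end{document}
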